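\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{\sc Remark}[section]
\newtheorem{example}{\sc Example}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vc}{vec}

\title{\bf A short proof of asymptotic normality in\\
spatial function-on-function regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the least-squares estimator of
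\citet{B24} for spatial function-on-function regression is
$\sqrt n$-consistent and has a Gaussian process limit. The original proof
imports its main steps from the theory of multivariate spatial autoregression.
Ours uses one inequality for the expected criterion, one bound on a Neumann
series, and one lemma on quadratic forms, all proved here. It requires no
formula for the derivatives of the criterion, and no martingale or Markov chain
theory. It applies to the global minimizer and shows that the limiting Hessian
is nonsingular. The limiting covariance is the one reached in the original
proof. An example shows that the blockwise formula printed with the original
theorem is incorrect.
\end{abstract}

\section{Introduction}\label{sec:1}

Linear models in which the response and the predictor are both curves go back
to \citet{RD91}. For curves attached to the units of a map or a network,
\citet{H24} studied a spatial autoregression with scalar covariates.
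\citet{B24} allowed a functional predictor and introduced the spatial
function-on-function regression (SFoFR) model
\begin{equation}\label{eq:model}
\Y_i(t)=\sum_{j=1}^n w_{ij}\int_0^1\Y_j(u)\rho(u,t)\,du
+\int_0^1\X_i(s)\beta(s,t)\,ds+\epsilon_i(t),\qquad i=1,\dots,n.
\end{equation}
They expand the curves in principal components and fit the resulting
multivariate spatial autoregression by the least-squares method of \citet{H19}
and \citet{Z20}. Their main result, Theorem~3.1, states that the estimators of
$\rho$ and $\beta$ are $\sqrt n$-consistent and asymptotically Gaussian. Later
work on the model, such as \citet{F26}, uses splines and instrumental
variables, and so concerns other estimators.

The proof in \citet{B24}, the only one we know of, is a Taylor expansion with
imported ingredients. Lemmas 2, 3, 4 and 6 of \citet{Z20} are cited for the
variance of the score, its normal limit, and the convergence of the Hessian.
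Theorem~2 of that paper is cited for identification. The theory of this
estimator is usually developed for weights that form an irreducible aperiodic
Markov chain with a well-spread stationary distribution; see condition (C3.1)
of \citet{R22} and the discussion in \citet{L23}. That assumption is not among
the hypotheses of the SFoFR theorem.

We replace this material with three elementary facts.
\begin{enumerate}
\item The expected criterion exceeds its value at the true parameter by at
least a constant times $n$ times the squared distance to that parameter
(Proposition~\ref{prop:id}). This one inequality centers the score, makes the
Hessian nonsingular, and identifies the parameter globally.
\item The matrix that maps the inputs to the data has norm smaller than
$\sqrt n$ by more than any power of $\log n$ (Proposition~\ref{prop:G}). Crude
norm bounds therefore suffice for every other matrix.
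\item When predictors and errors are stacked in one vector, the criterion and
all its derivatives are quadratic forms in independent variables. One lemma
(Lemma~\ref{lem:Q}) then gives every limit that we need.
\end{enumerate}

Several of the tools are classical. The orthogonality behind the first fact is
that of conditional autoregressions \citep{Be75}, and it underlies the method
of \citet{H19}. The norm used in its proof is a standard device
\citep[cf.][]{Ro60}, and the passage from uniform convergence to normality
follows \citet{J69}. Central limit theorems for quadratic forms are due to
\citet{dJ87} and \citet{KP01}, among others; \citet{PY21} and \citet{LYY23}
allow unbounded column sums. We claim no novelty for the statement of
Lemma~\ref{lem:Q}. We prove it by the characteristic function method of
\citet{S72} and \citet{T80}; see \citet{C08} for Stein's method applied to
quadratic forms.

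Section~\ref{sec:2} sets up the model. Section~\ref{sec:3} defines the
estimator and states the results. Section~\ref{sec:4} gives two examples
concerning the limiting covariance, and Section~\ref{sec:5} concludes. All
proofs are in the supplementary material that follows.

\section{Model, notations, and nomenclature}\label{sec:2}

We write $|\cdot|$ for the Euclidean norm and $\|v\|_{L^2}=(\E|v|^2)^{1/2}$.
For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the
operator norm, the Frobenius norm and the largest absolute row sum. The
positive constants $c$ and $C$ do not depend on $n$ and may change from line to
line.

The weight matrix $W=(w_{ij})$ is deterministic and nonnegative, with zero
diagonal and row sums at most one. The pairs $(\X_i,\epsilon_i)$ are i.i.d.\
and centered, with a fixed law under which $\X_i$ and $\epsilon_i$ are
independent. This is how we read the sampling assumption of \citet{B24}. Each
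condition below is part of their conditions $C_1$--$C_9$, as shown in brackets.
\begin{itemize}
\item[$A_1$] [$C_1$--$C_3$] For fixed vectors $\phi$ and $\psi$ of $K_y$ and
$K_x$ bounded orthonormal functions, $\Y_i=y_i^\top\phi$,
$\epsilon_i=e_i^\top\phi$, $\X_i=x_i^\top\psi$, and
\[
\rho(u,t)=\phi^\top(u)R_0\phi(t),\qquad \beta(s,t)=\psi^\top(s)B_0\phi(t).
\]
\item[$A_2$] [$C_4$, $C_7$] The vectors $x_i$ and $e_i$ have finite fourth
moments and nonsingular covariance matrices $\Sigma_x$ and $\Sigma_e$.
\item[$A_3$] [$C_5$] $\|W+W^\top\|=O(\log n)$.
\end{itemize}
The expansions in $A_1$ are exact, as they are in the original proof.

Let $\mathcal R$ be any compact set of $K_y\times K_y$ matrices of spectral
radius less than one, with $R_0$ in its interior. Choose $r<1$ larger than all
these spectral radii. Cauchy's formula on the circle of radius $r$ gives
\begin{equation}\label{eq:pow}
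\|R^k\|\le Cr^k\qquad(R\in\mathcal R,\ k\ge0).
\end{equation}
Stack the scores unit by unit into vectors $y$, $x$ and $e$. By orthonormality,
\eqref{eq:model} becomes
\begin{equation}\label{eq:msar}
S_0y=(I_n\otimes B_0^\top)x+e,\qquad S_0=I-W\otimes R_0^\top.
\end{equation}
Let $z$ stack the i.i.d.\ vectors
$z_i=(\Sigma_x^{-1/2}x_i,\Sigma_e^{-1/2}e_i)$, which have identity covariance.

Put $\ell=2+\|W\|$ and $d_i=\sum_jw_{ji}^2$. Since $0\le W\le W+W^\top$
entrywise, and the row sums of $W$ are at most one,
\begin{equation}\label{eq:d}
\ell=O(\log n),\qquad d_i\le\ell^2,\qquad \sum_i d_i\le n.
\end{equation}
We call a sequence $\xi_n$ \emph{negligible} if $\ell^a\xi_n\to0$ in
probability for every fixed $a>0$.

\begin{proposition}\label{prop:G}
Under $A_1$--$A_3$, the solution of \eqref{eq:msar} satisfies $(y,x)=Gz$ for a
deterministic matrix $G$ with $\|G\|_\infty\le C$ and $\|G\|_F\le C\sqrt n$.
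Moreover, $n^{-1/2}\|G\|$ is negligible.
\end{proposition}

\section{Estimation}\label{sec:3}

\subsection{Least-squares estimation}

Write $\theta=(R,B)$, identified with the vector $(\vc R,\vc B)$, and let
$\Theta=\mathcal R\times\mathbb R^{K_x\times K_y}$. For a positive definite
matrix $P$, put
\[
S=I-W\otimes R^\top,\qquad \Omega=S^\top(I_n\otimes P)S,\qquad
m=\diag(\Omega)^{-1}.
\]
The $i$th block of $m$ is $m_i=\diag(P+d_iRPR^\top)^{-1}$. The criterion of
\citet{B24} is
\begin{equation}\label{eq:Q}
Q(\theta,P)=|F(\theta,P)|^2,\qquad
F(\theta,P)=mS^\top(I_n\otimes P)\{Sy-(I_n\otimes B^\top)x\}.
\end{equation}
A subscript $0$ denotes evaluation at $\theta_0=(R_0,B_0)$ and
$P_0=\Sigma_e^{-1}$. We write $Q(\theta)=Q(\theta,P_0)$. Let
$\widehat\theta=(\widehat R,\widehat B)$ be any measurable minimizer of
$Q(\theta)$ over $\Theta$, and set
\[
\widehat\rho(u,t)=\phi^\top(u)\widehat R\phi(t),\qquad
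\widehat\beta(s,t)=\psi^\top(s)\widehat B\phi(t).
\]
Two conditions remain. Let $g_i=(\sum_jw_{ij}\E(y_j\mid x),\,x_i)$.
\begin{itemize}
\item[$A_4$] [$C_8$] $n^{-1}\sum_ig_ig_i^\top$ converges in probability to a
nonsingular constant matrix.
\item[$A_5$] [$C_9$] The limits
$\Sigma_1=\lim n^{-1}\Cov\{\nabla Q(\theta_0)\}$ and
$\Sigma_2=\lim n^{-1}\E\nabla^2Q(\theta_0)$ exist.
\end{itemize}
The moments in $A_5$ may equally be taken conditionally on $x$
(Remark~\ref{rem:cond}).

\begin{proposition}\label{prop:id}
Assume $A_1$--$A_4$, and let $\mathcal P$ be a compact set of positive definite
matrices. For all large $n$, all $\theta\in\Theta$ and all $P\in\mathcal P$,
\[
\E Q(\theta,P)-\E Q_0=\E|F(\theta,P)-F_0|^2\ge cn|\theta-\theta_0|^2.
\]
\end{proposition}

\begin{theorem}\label{th:1}
Assume $A_1$--$A_5$. Then $\Sigma_2$ is positive definite, $\widehat\theta$
exists with probability tending to one, and
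\[
\sqrt n(\widehat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,\Gamma),\qquad
\Gamma=\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1}.
\]
Consequently $(\widehat\rho,\widehat\beta)$ is $\sqrt n$-consistent in the
supremum norm, and $\sqrt n(\widehat\rho-\rho,\widehat\beta-\beta)$ converges
in distribution in that norm to a centered Gaussian process. Its covariance
kernel is $\Phi(u,s,t)\,\Gamma\,\Phi^\top(u',s',t')$, where
\[
\Phi(u,s,t)=\begin{pmatrix}\phi^\top(t)\otimes\phi^\top(u)&0\\
0&\phi^\top(t)\otimes\psi^\top(s)\end{pmatrix}.
\]
\end{theorem}

\begin{remark}\label{rem:1}
This is Theorem~3.1 of \citet{B24}. Three points of comparison need comment.

(i) The matrix $\Gamma$ is the one obtained at the end of their proof. The
formula displayed before that proof inverts the diagonal blocks of $\Sigma_2$
separately, and is false in general (Example~\ref{ex:1}).

(ii) Their condition $C_9$, their covariance and their proof hold $P$ at $P_0$,
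and their formulas for $\widehat\rho$ and $\widehat\beta$ use the population
functions $\phi$ and $\psi$. We do the same. Their text also describes
minimizing over $P$. That estimator has a different limit in general
(Example~\ref{ex:2}), which we give in Theorem~\ref{th:2}.

(iii) Their proof treats a local minimizer, which is the case where
$\mathcal R$ is a small ball. Their discussion of global identification assumes
$\lambda_{\min}(SS^\top)\ge\tau>0$ on the parameter set. We do not need this,
and for row-normalized $W$ it already forces $R$ to be bounded: the singular
values of $I-R$ are then at least $\sqrt\tau$, while their product is at most
$2^{K_y}$.
\end{remark}

\subsection{Estimated error covariance and eigenfunctions}

The next result is an addition to the original theorem and has hypotheses of
its own. The criterion does not change when $P$ is multiplied by a positive
scalar, so we may fix $\tr P=\tr P_0$. Let $\mathcal P$ be a compact convex set
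of positive definite matrices in this hyperplane, with $P_0$ in its relative
interior.

\begin{theorem}\label{th:2}
Assume $A_1$--$A_5$.

{\rm(a)} Suppose that the limits in $A_5$ also exist for derivatives in
$(\theta,P)$, and that the $P$-block of the enlarged $\Sigma_2$ is nonsingular.
Then Theorem~\ref{th:1} holds for the minimizer over $\Theta\times\mathcal P$,
with $\Gamma$ the $\theta$-block of the enlarged
$\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1}$. The nonsingularity is automatic if no
permutation of the coordinates makes $\Sigma_e$ block diagonal.

{\rm(b)} Suppose that scores and parameters are expressed in estimated bases
$\widehat\phi=\widehat O\phi$ and $\widehat\psi=\widehat O'\psi$, where
$\widehat O$ and $\widehat O'$ are orthogonal and $\|\widehat O-I\|$ is
negligible. Then the limits of the estimated surfaces in Theorem~\ref{th:1} and
in {\rm(a)} are unchanged.
\end{theorem}

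Under $A_1$, sample eigenfunctions of fully observed curves have the form in
(b), because they lie in the span of the curves. When $\|W\|$ is bounded, the
condition on $\widehat O$ is just the consistency assumed in $C_1$. In general,
any rate $n^{-\gamma}$ with $\gamma>0$ suffices.

\section{Two examples}\label{sec:4}

These examples justify Remark~\ref{rem:1} and are not used in the proofs. In
both, $n$ is even and $W$ is the permutation matrix of a perfect matching.
Thus $W=W^\top$, $W^2=I$ and $d_i=1$, and the data consist of i.i.d.\ pairs of
units.

\begin{example}\label{ex:1}
Let $K_y=K_x=1$, $\phi=\psi=1$, $R_0=1/2$ and $B_0=1$, with $x_i$ and $e_i$
standard normal. Then $P$ cancels from \eqref{eq:Q}, and we take $P=1$, so that
$m_0=4/5$. Condition $A_4$ holds because $W\E(y\mid x)=\frac43(W+\frac12I)x$.
At $\theta_0$,
\[
F_0=m_0(I-\tfrac12W)e,\quad
\partial_RF=-m_0\{m_0(I+2W)e+Wx\},\quad
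\partial_BF=-m_0(I-\tfrac12W)x.
\]
The score is therefore
$-2m_0^2\big(\tfrac65e^\top We+e^\top(W-\tfrac12I)x,\ e^\top(\tfrac54I-W)x\big)$,
and
\[
\Sigma_1=4m_0^4\begin{pmatrix}413/100&-13/8\\-13/8&41/16\end{pmatrix},\qquad
\Sigma_2=2m_0^2\begin{pmatrix}21/5&-1/2\\-1/2&5/4\end{pmatrix}.
\]
The limiting variance of $\sqrt n(\widehat R-R_0)$ is $\Gamma_{11}=81/400$. The
blockwise formula gives $(\Sigma_1)_{11}/(\Sigma_2)_{11}^2=59/252$. Since $W$
has zero diagonal, these matrices do not depend on the kurtosis of $e_i$.
\end{example}

\begin{example}\label{ex:2}
Take two independent models $y^\pm=\frac12Wy^\pm+x^\pm+e^\pm$ with Gaussian
predictors and symmetric errors of kurtosis $\kappa_4$. Let
$\Var x_i^+=\Var e_i^-=1$ and $\Var x_i^-=\Var e_i^+=2$. Put
$x_i=(x_i^+,x_i^-)$ and $y_i=(y_i^++y_i^-,\,y_i^+-y_i^-)/\sqrt2$. Then
$\Sigma_e$ is not diagonal, and Theorems~\ref{th:1} and~\ref{th:2}(a) both
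apply.

Changing the sign of $(y^-,x^-)$ exchanges the two response scores and
preserves the law of the data. So $\Sigma_2$ commutes with the induced
reflection of the parameter space, and the limiting covariance on the fixed
subspace of that reflection is found by restricting $Q$ to it. There $R$, $B$
and $P$ are diagonal in the $\pm$ coordinates, and
\[
Q=\lambda^2Q_++(2-\lambda)^2Q_-,\qquad
\lambda=\frac{2P_+(1+R_+^2)}{P_+(1+R_+^2)+P_-(1+R_-^2)},
\]
where $Q_\pm$ are the criteria of the two scalar models.

If $P$ is estimated, $\lambda$ is a free coordinate. The mixed expected
derivatives vanish because $\E\nabla Q_\pm=0$. Hence $(R_\pm,B_\pm)$ have the
limiting covariances of the scalar models, which do not depend on $\kappa_4$.
If $P=P_0$, the score for $R_+$ contains
$2(\partial\lambda/\partial R_+)\{\lambda Q_+-(2-\lambda)Q_-\}$, and with it a
nonzero multiple of $\sum_i(e_i^+)^2$. Its variance is unbounded in $\kappa_4$,
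while $\Sigma_2$ does not depend on $\kappa_4$. The two limits therefore differ
for large $\kappa_4$. By continuity they still differ after one response score
is slightly rescaled, which separates the two spatial principal components.
\end{example}

\section{Conclusion}\label{sec:5}

The limit theorem for the SFoFR estimator follows from an inequality for the
expected criterion, a bound on a Neumann series, and a lemma on quadratic
forms. No connectivity of the network and no bound on the column sums of $W$ is
needed beyond $A_3$. As in the original theorem, $K_y$ and $K_x$ are fixed. We
make no claim about growing truncation levels, or about the limit of the joint
minimizer when the $P$-block of the Hessian is singular.

\newpage
\begin{center}
\large\bf Supplementary material
\end{center}
\renewcommand{\thesection}{S}
\setcounter{lemma}{0}
\setcounter{remark}{0}
\setcounter{equation}{0}
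\renewcommand{\theequation}{S.\arabic{equation}}

We prove the two propositions, then the lemma on quadratic forms, and then the
theorems.

\begin{proof}[Proof of Proposition~\ref{prop:G}]
It suffices to bound $S_0^{-1}=\sum_{k\ge0}W^k\otimes(R_0^\top)^k$. By
\eqref{eq:pow} and $\|W^k\|_\infty\le1$, its absolute row sums are bounded.
This gives the first two bounds. Also $\|W^k\|\le\min(\ell^k,\sqrt n)$.
Splitting the series at $k=\sqrt{\log n}$ gives
\[
n^{-1/2}\|G\|\le C\big(n^{-1/2}\ell^{\sqrt{\log n}}+r^{\sqrt{\log n}}\big).
\]
Both terms are negligible, because $\log\ell=o(\sqrt{\log n})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Write $F=F(\theta,P)$. The coefficient of $y$ in $F$ is $m\Omega$, which has
unit diagonal. Hence $F-F_0=Dy+D'x$, where $D$ has zero diagonal. From
$F_0=m_0S_0^\top(I_n\otimes P_0)e$ and \eqref{eq:msar}, we get
$\E F_0x^\top=0$ and $\E F_0y^\top=m_0$. Since $m_0$ is diagonal,
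$\E F_0^\top(F-F_0)=\tr(Dm_0)=0$. This proves the equality.

For the inequality, let $\delta=|\theta-\theta_0|>0$, and put
\[
v_i=-P\big((R-R_0)^\top,(B-B_0)^\top\big)g_i,\qquad f_i=\E(F_i\mid x).
\]
Taking conditional expectations in \eqref{eq:Q} gives
\begin{equation}\label{eq:v}
v_i=R\sum_jw_{ji}v_j+m_i^{-1}f_i.
\end{equation}
Since $\E(F_0\mid x)=0$, Jensen's inequality gives
$\E|F-F_0|^2\ge\sum_i\|f_i\|_{L^2}^2$. By Proposition~\ref{prop:G},
$\|v_i\|_{L^2}\le C\delta$. By $A_4$, the smallest eigenvalue of
$\sum_ig_ig_i^\top$ exceeds $cn$ with probability at least $1/2$ for large $n$,
so $\sum_i\|v_i\|_{L^2}^2\ge cn\delta^2$. The last two bounds imply
$\sum_i\|v_i\|_{L^2}\ge cn\delta$.

By \eqref{eq:pow}, the norm $N(v)=\sup_{k\ge0}r^{-k}\|R^kv\|_{L^2}$ satisfies
$\|v\|_{L^2}\le N(v)\le C\|v\|_{L^2}$ and $N(Rv)\le rN(v)$. Let $\lambda>0$. If
$d_i\le\lambda$, then \eqref{eq:v} gives
\[
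N(v_i)\le r\sum_jw_{ji}N(v_j)+C(1+\lambda)\|f_i\|_{L^2}.
\]
By \eqref{eq:d}, there are at most $n/\lambda$ other units, and for these we
use $N(v_i)\le C\delta$. Summing over $i$ and using $\sum_iw_{ji}\le1$, we
obtain
\[
cn\delta\le(1-r)\sum_iN(v_i)
\le C(1+\lambda)\sum_i\|f_i\|_{L^2}+Cn\delta/\lambda.
\]
Fix $\lambda$ so large that the last term is at most half the left side. Then
$\sum_i\|f_i\|_{L^2}\ge cn\delta$, and the Cauchy--Schwarz inequality gives
$\sum_i\|f_i\|_{L^2}^2\ge cn\delta^2$.
\end{proof}

\begin{lemma}\label{lem:Q}
Let $z$ stack $n$ i.i.d.\ centered vectors $z_j$ with a fixed law, identity
covariance and finite fourth moments. Let $M=M_n$ be deterministic, and put
$T=z^\top Mz-\tr M$.

{\rm(a)} $\Var T\le C\|M\|_F^2$.

{\rm(b)} If $\|M\|\to0$ and $\Var T\to\sigma^2<\infty$, then
$T\xrightarrow{d}\mathcal N(0,\sigma^2)$.
\end{lemma}

\begin{proof}
We may take $M$ symmetric. Let $M^\circ$ be $M$ with its diagonal blocks
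$M_{jj}$ set to zero, so that $\|M^\circ\|\le2\|M\|$. Put
\[
q_j=z_j^\top M_{jj}z_j-\tr M_{jj},\quad u_j=(M^\circ z)_j,\quad
T_j=q_j+z_j^\top u_j,\quad D_j=q_j+2z_j^\top u_j.
\]
Then $T=\sum_jT_j$, and neither $u_j$ nor $T-D_j$ involves $z_j$. By
independence,
\[
\Var T=\sum_j\E q_j^2+2\|M^\circ\|_F^2,\qquad \E q_j^2\le C\|M_{jj}\|^2,
\]
which proves (a).

For (b), let $\E_j$ integrate over $z_j$ alone. Put $V_j=\E_j(T_jD_j)$ and
$\gamma_j=\E(q_jz_j)$, so that $|\gamma_j|^2\le\E q_j^2$. Then
\[
V:=\sum_jV_j=\sum_j\E q_j^2+3\gamma^\top M^\circ z+2z^\top(M^\circ)^2z.
\]
Thus $\E V=\Var T$. By (a),
$\Var V\le C\|M\|^2(|\gamma|^2+\|M^\circ\|_F^2)\le C\|M\|^2\Var T$. Hence
$V\to\sigma^2$ in $L^2$.

Let $\varphi(\tau)=\E\ee^{\ii\tau T}$. Since $\E_jT_j=0$,
\[
\E\big(T_j\ee^{\ii\tau T}\big)
=\E\big\{T_j(\ee^{\ii\tau D_j}-1)\,\ee^{\ii\tau(T-D_j)}\big\}.
\]
On the right, replace $\ee^{\ii\tau D_j}-1$ by $\ii\tau D_j$, apply $\E_j$, and
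then replace $T-D_j$ by $T$. Summing over $j$ gives, uniformly for bounded
$\tau$,
\begin{equation}\label{eq:ode}
\big|\varphi'(\tau)+\tau\,\E(V\ee^{\ii\tau T})\big|
\le C\sum_j\E\big\{(|T_jD_j|+|V_j|)\min(1,|D_j|)\big\}.
\end{equation}

To bound the right side, put $a_j^2=\E q_j^2+|u_j|^2$ and
$h_j=1+|z_j|^2$. Then $|V_j|\le Ca_j^2$, and $|T_j|$ and $|D_j|$ are at most
$Ca_jh_j$ almost surely. Indeed, as functions of $z_j$ they lie in the fixed
finite-dimensional space of polynomials of degree at most two, taken modulo
null sets, on which the $L^2$ norm dominates the norm
$\operatorname{ess\,sup}|\cdot|/h_j$. As $a_j$ is independent of $z_j$, the
right side of \eqref{eq:ode} is at most
\[
C\sum_j\E\{a_j^2\omega(a_j)\},\qquad \omega(a)=\E\{h_1^2\min(1,ah_1)\}.
\]
The function $\omega$ is bounded and nondecreasing, and tends to $0$ at $0$.
Part (a), applied to the positive semidefinite form $|u_j|^2$, gives
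$\E a_j^4\le C(\E a_j^2)^2\le C\|M\|^2\E a_j^2$. Also
$\sum_j\E a_j^2\le\Var T$. Separating the cases $a_j\le\eta$ and $a_j>\eta$, we
bound the sum by $C\{\omega(\eta)+\eta^{-2}\|M\|^2\}\Var T$ for every $\eta>0$.
It therefore tends to zero.

Thus $\varphi'(\tau)+\sigma^2\tau\varphi(\tau)\to0$ locally uniformly. Multiply
by $\ee^{\sigma^2\tau^2/2}$ and integrate from $0$ to get
$\varphi(\tau)\to\ee^{-\sigma^2\tau^2/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
\emph{Step 1: bounds.} Write $F(\theta,P_0)=A(\theta)Gz$. The diagonal entries
of $m$ are reciprocals of polynomials in $\theta$ that are bounded below by
$\min_k(P_0)_{kk}$ and have coefficients $O(\ell^2)$. Hence, for every
derivative $\partial$ of fixed order, including order zero,
$\|\partial A\|\le\ell^C$ on bounded sets of $\theta$. Now
$\partial Q=z^\top G^\top\partial(A^\top A)Gz$. By Proposition~\ref{prop:G} and
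Lemma~\ref{lem:Q}(a), on bounded sets,
\begin{equation}\label{eq:b}
\frac{|\partial Q|}{n}\le\ell^C\frac{|Gz|^2}{n},\qquad
\E\frac{|Gz|^2}{n}\le C,\qquad
\Var\frac{\partial Q}{n}\le\ell^C\frac{\|G\|^2}{n},
\end{equation}
and the last bound is negligible.

\emph{Step 2: consistency.} Let $\Delta=(Q-\E Q)/n$. Fix a ball of parameters
and numbers $a,\eta>0$. By \eqref{eq:b}, $\Delta$ has Lipschitz constant
$\ell^CO_p(1)$ on the ball. A net of mesh $\eta\ell^{-a-C}$ has a number of
points that is polynomial in $\ell$. By Chebyshev's inequality and a union
bound, the maximum of $|\Delta|$ over the net is negligible. Thus
$\ell^a\sup|\Delta|\le o_p(1)+\eta\,O_p(1)$, where the $O_p(1)$ term does not
depend on $\eta$. So the supremum over the ball is negligible.

Since $\Delta$ is a polynomial of degree two in $B$, it follows that
$|\Delta(\theta)|\le\xi_n(1+|\theta-\theta_0|^2)$ on all of $\Theta$, with
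$\xi_n$ negligible. If $Q(\theta)\le Q(\theta_0)$, Proposition~\ref{prop:id}
now gives
\[
c|\theta-\theta_0|^2\le\xi_n(2+|\theta-\theta_0|^2).
\]
With probability tending to one, the set of such $\theta$ is therefore compact
and lies in the interior of $\Theta$. So $\widehat\theta$ exists,
$\nabla Q(\widehat\theta)=0$, and $|\widehat\theta-\theta_0|$ is negligible.

\emph{Step 3: the score.} Proposition~\ref{prop:id} gives
$\E\nabla Q(\theta_0)=0$ and $\Sigma_2\succeq2cI$. We have $F_0=Jz$ with
$\|J\|\le C\ell$. For a fixed direction $b$,
\begin{equation}\label{eq:score}
n^{-1/2}b^\top\nabla Q(\theta_0)=z^\top Mz,\qquad
M=2n^{-1/2}J^\top(\partial_bA)G.
\end{equation}
Here $\tr M=0$, and $\|M\|\le\ell^Cn^{-1/2}\|G\|\to0$. By $A_5$, the variance
tends to $b^\top\Sigma_1b$. Lemma~\ref{lem:Q}(b) and the Cram\'er--Wold device
give $n^{-1/2}\nabla Q(\theta_0)\xrightarrow{d}\mathcal N(0,\Sigma_1)$.

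\emph{Step 4: expansion.} Let $H_n$ be the average of $n^{-1}\nabla^2Q$ along
the segment from $\theta_0$ to $\widehat\theta$. With probability tending to
one,
\[
H_n\sqrt n(\widehat\theta-\theta_0)=-n^{-1/2}\nabla Q(\theta_0).
\]
By \eqref{eq:b} for derivatives of orders three and two, Step 2 and $A_5$,
\[
H_n=n^{-1}\nabla^2Q(\theta_0)+\ell^CO_p(1)\,|\widehat\theta-\theta_0|
=\Sigma_2+o_p(1).
\]
Slutsky's theorem gives
$\sqrt n(\widehat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,\Gamma)$. Finally,
$(\widehat\rho-\rho,\widehat\beta-\beta)^\top=\Phi(\widehat\theta-\theta_0)$.
As $\Phi$ is bounded, this linear map is continuous in the supremum norm, and
the continuous mapping theorem completes the proof.
\end{proof}

\begin{remark}\label{rem:cond}
Conditioning on $x$ changes the moments in $A_5$ by $o_p(1)$. For the Hessian
this follows from the variance bound in \eqref{eq:b}. For the score, split $z$
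into its predictor part $z_x$ and its error part $z_e$. Since $J$ acts only on
$z_e$, the form \eqref{eq:score} equals $z_e^\top M_1z_e+z_e^\top M_2z_x$. Its
conditional mean is zero. Its conditional variance is a constant plus
$2\gamma^\top M_2z_x+|M_2z_x|^2$, where $\gamma=\E(z_ez_e^\top M_1z_e)$ and
$|\gamma|\le C\|M\|_F$. By Lemma~\ref{lem:Q}(a), this quantity has variance at
most $C\|M\|^2\|M\|_F^2$. That tends to zero, since $\|M\|$ is negligible and
$\|M\|_F\le\ell^C$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:2}]
(a) Step 1 holds with $P$ among the variables. At $\theta=\theta_0$, write
$m=m(P)$ and
\[
F(\theta_0,P)-F_0=m(P)\Lambda(P),\qquad
\Lambda(P)=S_0^\top(I_n\otimes P)e-m(P)^{-1}F_0.
\]
The map $\Lambda$ is linear and vanishes at $P_0$. By
Proposition~\ref{prop:id}, the $P$-block of $\E\nabla^2Q$ is thus the quadratic
form $U\mapsto2\E|m_0\Lambda(U)|^2$ on symmetric matrices of trace zero. Since
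$P\preceq CP_0$, we have $m(P)\succeq cm_0$. Nonsingularity of the limiting
block therefore gives $\E|F(\theta_0,P)-F_0|^2\ge cn\|P-P_0\|^2$.

By Step 1, and because $F$ is affine in $B$, we also have
$\E|F(\theta,P)-F(\theta_0,P)|^2\le\ell^Cn|\theta-\theta_0|^2$. Combining these
two bounds with Proposition~\ref{prop:id} gives
\[
\E Q(\theta,P)-\E Q_0\ge\ell^{-C}n\big(|\theta-\theta_0|^2+\|P-P_0\|^2\big).
\]
This suffices for Step 2, as $\ell^C\xi_n$ is negligible. By
Proposition~\ref{prop:id}, the enlarged score is centered and the enlarged
$\Sigma_2$ dominates $2c\diag(I,0)$. A null vector of $\Sigma_2$ therefore has
zero $\theta$-part, and so is zero. Steps 3 and 4 now apply unchanged.

For the last claim, note that the coefficient of $e_i$ in the $i$th block of
$\Lambda(U)$ is $U-D_iP_0$ with $D_i$ diagonal. If no permutation makes
$\Sigma_e$ block diagonal, the same is true of $P_0$. Then a matrix $DP_0$ with
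$D$ diagonal is symmetric only when $D$ is scalar. So the subspace of such
matrices meets the symmetric matrices of trace zero only at $0$, and
$\|U-D_iP_0\|\ge c\|U\|$. By \eqref{eq:d}, at least half the units have
$d_i\le2$, and for these $m_{0,i}\succeq cI$. Hence
$\E|m_0\Lambda(U)|^2\ge cn\|U\|^2$.

(b) Let $O$ and $O'$ be orthogonal. In the bases $O\phi$ and $O'\psi$, the
parameters $(ORO^\top,O'BO^\top,OPO^\top)$ describe the same surfaces as
$(R,B,P)$, and the criterion becomes
\[
Q_O=\sum_i\big|\diag\{O(P+d_iRPR^\top)O^\top\}^{-1}Om_i^{-1}F_i\big|^2.
\]
This does not involve $O'$, and $Q_I=Q$. Write $O=\exp Z$, with $Z$ in the unit
ball of skew-symmetric matrices. Step 1 holds with $Z$ among the variables. So
$n^{-1}(Q_{\widehat O}-Q)$ and its second derivatives are negligible uniformly
on bounded sets, and Steps 2 and 4 remain valid.

It remains to compare the scores. Let $s(Z)$ be $n^{-1/2}\nabla Q_{\exp Z}$ at
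the true parameter. The equality in Proposition~\ref{prop:id}, applied in the
rotated basis, gives $\E s(Z)=0$ for every $Z$. Each derivative of $s$ thus has
entries that are centered quadratic forms, with matrices $n^{-1/2}J^\top A'G$
and $\|A'\|\le\ell^C$. By Lemma~\ref{lem:Q}(a), their second moments are at
most $\ell^C$. Sobolev's inequality on a ball in $\mathbb R^p$ states that
$\sup|f|^2\le C\sum_{|\alpha|\le k}\int|\partial^\alpha f|^2$ for smooth $f$
and any integer $k>p/2$. Applied to the first derivatives of $s$, it shows that
$s$ has Lipschitz constant $\ell^CO_p(1)$. Therefore
$s(\log\widehat O)-s(0)=o_p(1)$, and the limit is unchanged.
\end{proof}

\end{document}
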